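\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\begin{document}

\title{\bf Posterior Inconsistency of Sparse Latent Feature Models\\ under Every Tractable Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Indian buffet process (IBP) and its phylogenetic version (pIBP) are priors for a binary feature matrix $Z$ with $p$ rows. For sparse $Z$, their posteriors are known to recover $ZZ^\top$ when the sample size $n$ grows somewhat faster than $p$, and it has been asked whether they still do so when $p\gg n$. We show that they do not, and that no other tractable prior does. Suppose that each feature has at most three objects, each object has at most eight features, and $Z$ is identifiable. Rounding the sample covariance then recovers $ZZ^\top$ from $O(\log p)$ observations, and so does the posterior of a certain prior. However, unless $\NP\subseteq\Ppoly$, every prior whose mass function can be evaluated in polynomial time, even very roughly, has an inconsistent posterior when $n\le p^{1-\varepsilon}$. This concerns the exact posterior, with no limit on the cost of computing it. The complexity assumption is also necessary. Without any such assumption, we show that $n$ must be at least of order $p$ for every prior with an exchangeable feature probability function. For the IBP and pIBP mixtures, the required sample size is of exact order $p\log p$.
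\end{abstract}

\section{Introduction}

A latent feature model explains $n$ observations of $p$ objects through a binary matrix $Z_{p\times K}$. Each column of $Z$ marks the objects that share one feature, and $K$ is unknown. In the linear Gaussian version of the model, the law of the data depends only on the similarity matrix $ZZ^\top$. Standard priors for $Z$ include the Indian buffet process (IBP; \citealp{gg11}) and the phylogenetic IBP (pIBP; \citealp{mgj08}).

\citet{cgz16} obtained the first posterior contraction rates for these priors, under conditions requiring $p^3=o(n)$. \citet{li19} assumed that each true feature has at most $s$ objects and each object has at most $q$ true features. For fixed $s$ and $q$, their Corollary 1 gives convergence in spectral norm when $p\log p=o(n)$. They asked whether convergence can hold for $p\gg n$, and expected that further assumptions on the truth would be needed. Results with $p\gg n$ are available for continuous sparse factor models \citep{pati14,gz15,olk23}. They require the total number of nonzero loadings to be small compared with $n$, whereas here that number may be of order $p$.

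The data are not the obstacle. The entries of $ZZ^\top$ are bounded integers, so rounding the sample covariance recovers them from $O(\log p)$ observations. One might therefore hope that a finer analysis, or a better prior, would close the gap between $\log p$ and $p\log p$. We prove three results about this gap.

\begin{enumerate}
\item Some prior is consistent with $O(\log p)$ observations. But a prior that can be evaluated efficiently and is consistent with $p^{1-\varepsilon}$ observations exists \emph{if and only if} $\NP\subseteq\Ppoly$, that is, if and only if satisfiability has Boolean circuits of polynomial size (Theorem~\ref{thm:main}).
\item Unconditionally, a prior built from interactions among at most $r$ features at a time needs at least $cp/r^2$ observations (Theorem~\ref{thm:order}). The case $r=1$ contains the IBP, the pIBP and every prior with an exchangeable feature probability function, however its hyperparameters are tuned.
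\item For the IBP and pIBP mixtures, the order $p\log p$ found by \citet{li19} is sharp. Below it, a posterior draw can differ from the truth in order $p$ features (Theorem~\ref{thm:ibp}).
\end{enumerate}

Posterior inconsistency has been established for many particular priors, for example by \citet{df86} and \citet{mh14}, and for sparse factor models by \citet{ml20}. \citet{ritov14} give high-dimensional problems in which simple estimators work, intuitive priors fail, and good priors are delicate to construct. Theorem~\ref{thm:main} gives a model in which every good prior is computationally intractable. This differs from the usual statistical--computational gap \citep{br13}, because an efficient and accurate estimator exists. It also differs from the hardness of finding $Z$ from $ZZ^\top$ (\citealp{holyer81}; see also \citealp{cstz22}). Our target is $ZZ^\top$, the posterior is computed at no cost, and the only operation required to be efficient is evaluating the prior at a given matrix. We are not aware of an earlier result of this form.

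The proofs borrow several ideas from complexity theory. Our encoding of formulas is a variant of the construction of \citet{holyer81}, who glued together graphs having exactly two triangle decompositions. The reduction is closest to work on isolating one solution of an $\NP$ problem \citep{hnos96,dkmw13}, from which we take the idea of making a procedure choose between two instances. A consistent prior only gives a weighted and very inaccurate form of isolation, so we use many such choices at once.

Section~\ref{sec:frame} sets up the model and the classes of priors. Section~\ref{sec:results} states the results, Section~\ref{sec:examples} illustrates the mechanism, and Section~\ref{sec:disc} discusses their scope. The supplement contains the proofs.

\section{Notation and Probability Framework}\label{sec:frame}

\subsection{Notation}

Let $[p]=\{1,\dots,p\}$. We ignore the order of the columns and omit zero columns, so a feature matrix is a finite multiset of nonempty subsets of $[p]$. Let $\cZ_p$ be the set of all feature matrices. Write $z(S)$ for the multiplicity of $S$ in $Z$, and put $J_S=\mathbf 1_S\mathbf 1_S^\top$. Then
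\[
K=\sum_S z(S),\qquad ZZ^\top=\sum_S z(S)J_S .
\]
The distance $d(Z,Z')=\sum_S|z(S)-z'(S)|$ counts unmatched features. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Latent Feature Model}

We use the model of \citet{cgz16} and \citet{li19}, with both variance parameters equal to one. The data $X$ consist of
\[
x_1,\dots,x_n\stackrel{i.i.d.}{\sim}N_p(0,\,ZZ^\top+I_p).
\]
The true matrix is $Z^*$, and $G^*=Z^*Z^{*\top}$. A \emph{factorization} of a matrix $G$ is any $Z\in\cZ_p$ with $ZZ^\top=G$.

\begin{definition}[\textbf{Sparsity and Identifiability}]
The class $\cF_p(s,q)$ consists of the feature matrices with column sums at most $s$ and row sums at most $q$. The subclass $\cU_p(s,q)$ consists of those $Z\in\cF_p(s,q)$ that are the only factorization of $ZZ^\top$ in $\cZ_p$.
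\end{definition}

A nonzero integer matrix has spectral norm at least one. Contraction in spectral norm at any rate tending to zero therefore amounts to exact recovery of $G^*$. We call a posterior \emph{consistent} on a class if
\[
E_{Z^*}\big[\Pi(ZZ^\top=G^*\mid X)\big]\to1
\]
as $p\to\infty$, uniformly over $Z^*$ in the class.

\subsection{Prior Distributions}

The pIBP is specified by a rooted tree with leaf set $[p]$, in which every leaf is at distance one from the root. As in \citet{li19}, every edge ending in a leaf has length at least a fixed $\eta_0>0$. The star tree gives the IBP. For $\gamma>0$, mark each edge independently, with probability $1-e^{-\gamma l}$ if its length is $l$. Let $P_\gamma(S)$ be the probability that $S$ is the set of leaves lying below a marked edge. The pIBP \emph{mixture} puts a $\mathrm{Gamma}(1,1)$ prior on the mass parameter. Summing the mass function in Section 2.3 of \citet{li19} over column orderings gives
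\begin{equation}\label{eq:ibp}
\Pi(Z)=\frac{K!}{h^{K+1}}\prod_S\frac{\lambda(S)^{z(S)}}{z(S)!},\qquad
\lambda(S)=\int_0^\infty\frac{P_\gamma(S)}{e^\gamma-1}\,d\gamma,
\end{equation}
where $h=1+\sum_S\lambda(S)\le 2+\log p$.

We consider two much larger families.

\begin{definition}[\textbf{Tractable Priors}]\label{def:tract}
A sequence of priors $\Pi_p$ on $\cZ_p$ is \emph{tractable} if there are $\delta>0$, numbers $\kappa_p$, and Boolean circuits of size $p^{O(1)}$ with the following property. Given $Z\in\cF_p(3,8)$, with its columns in lexicographic order, the circuit returns $\ell(Z)=-\infty$ if $\Pi_p(Z)=0$, and otherwise an integer $\ell(Z)$ with
\[
|\ell(Z)-\kappa_p-\log\Pi_p(Z)|\le p^{1-\delta}.
\]
\end{definition}

Thus the normalizing constant need not be known, and the mass may be wrong by a factor $\exp(p^{1-\delta})$. Every prior whose unnormalized log mass can be computed in polynomial time is tractable. Since a circuit may contain polynomially many tabulated constants, so is \eqref{eq:ibp}, for any tree. We assume neither exchangeability nor any relation between different $p$, and the prior may depend on the sample size.

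\begin{definition}[\textbf{Priors of Order $r$}]
A prior has \emph{order $r$} if, on $\cF_p(3,8)$,
\[
\Pi(Z)=V(Z)\prod_{\mathcal S}g_{\mathcal S}\big((z(S))_{S\in\mathcal S}\big).
\]
The product is over all families $\mathcal S$ of at most $r$ subsets of $[p]$, and the $g_{\mathcal S}$ are arbitrary nonnegative functions. The factor $V$ is an arbitrary nonnegative function of the multiset of column sums and the multiset of row sums.
\end{definition}

The pIBP has order one, for any tree and any prior on its mass parameter. So does every prior with an exchangeable feature probability function \citep{bpj13}, including the stable IBP \citep{tg09} and the convergent IBP \citep{ohn22}. Pairwise repulsion between features gives order two.

\section{Limits of Posterior Convergence under Sparsity}\label{sec:results}

A prior on $Z$ gives a similarity matrix $G$ the mass $W(G)=\Pi(ZZ^\top=G)$, which is a sum over all factorizations of $G$. Call two similarity matrices \emph{adjacent} if their difference is $J_T-J_{T'}$ for two disjoint triples $T,T'\subseteq[p]$.

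\begin{definition}[\textbf{Roughness}]
The \emph{roughness} of $\Pi$ is
\[
\beta(\Pi)=\max\ \log\frac{W(G')}{\Pi(Z^*)},
\]
where the maximum is over $Z^*\in\cU_p(3,8)$ and over $G'$ equal or adjacent to $G^*$. We set $\beta(\Pi)=\infty$ if some $Z^*\in\cU_p(3,8)$ has prior mass zero.
\end{definition}

The first lemma shows that the sample size must be at least of the order of the roughness.

\begin{lemma}\label{lem:two}
Let $G'$ be a similarity matrix with $W(G')>0$ and $G'-G^*=\sum_{i=1}^M(J_{T_i}-J_{T_i'})$, for $2M$ disjoint triples. For every $\cB\subseteq\cZ_p$,
\[
E_{Z^*}\big[\Pi(\cB\mid X)\big]\le e^{Mn}\left(\frac{\Pi(\cB)}{W(G')}\right)^{1/5}.
\]
In particular, for every prior there is $Z^*\in\cU_p(3,8)$ such that, for all $n$,
\begin{equation}\label{eq:rough}
E_{Z^*}\big[\Pi(ZZ^\top=G^*\mid X)\big]\le\exp\{n-\beta(\Pi)/5\}.
\end{equation}
\end{lemma}

The second lemma shows that the factorizations of a sparse similarity matrix can represent the solutions of any Boolean formula. Switching one clause on or off changes only nine entries of the matrix.

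\begin{lemma}\label{lem:encode}
Let $\Phi$ be a list of clauses, possibly with repetitions. Each clause $\omega$ is a disjunction of $|\omega|\in\{1,2,3\}$ literals in distinct variables, and every variable occurs in some clause. There are a set of at most $13\sum_\omega|\omega|$ objects, disjoint triples $(T_\omega)_{\omega\in\Phi}$, and a feature matrix $F(\sigma)$ for each truth assignment $\sigma$, with the following properties.
\begin{enumerate}
\item[(i)] All columns of $F(\sigma)$ are triples. The multiplicity of $T_\omega$ is the number $\nu_\omega(\sigma)$ of true literals in $\omega$. The matrix $F(\sigma)$ is computable from $(\Phi,\sigma)$ in polynomial time.
\item[(ii)] The matrix $G_\Phi=F(\sigma)F(\sigma)^\top$ does not depend on $\sigma$. Its diagonal equals $3|\omega|$ on $T_\omega$ and $3$ at all other objects.
\item[(iii)] Let $\cA\subseteq\Phi$ be a set of active clauses. If $\sigma$ satisfies them, obtain $F_\cA(\sigma)$ from $F(\sigma)$ by deleting one copy of $T_\omega$ for each $\omega\in\cA$. Then $\sigma\mapsto F_\cA(\sigma)$ is a bijection from the assignments satisfying $\cA$ onto the set of all factorizations of $G_\Phi-\sum_{\omega\in\cA}J_{T_\omega}$.
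\end{enumerate}
\end{lemma}

When a construction uses fewer than $p$ objects, we add zero rows, which does not change the factorizations. We now state the main theorem.

\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(a)] For $p\ge2$ and $s,q\ge1$, there is a prior $\Pi_p^\circ$ such that
\[
\min_{Z^*\in\cF_p(s,q)}E_{Z^*}\big[\Pi_p^\circ(ZZ^\top=G^*\mid X)\big]\ge1-\frac1{p-1}
\]
whenever $n\ge16(1+sq)^2\log(qp^3)$. If $\NP\subseteq\Ppoly$, then $(\Pi^\circ_p)$ is tractable for fixed $s$ and $q$.
\item[(b)] Suppose that $\NP\not\subseteq\Ppoly$. Let $(\Pi_p)$ be tractable and let $\varepsilon\in(0,1)$. For infinitely many $p$ there is $Z^*\in\cU_p(3,8)$ such that, for all $n\le p^{1-\varepsilon}$,
\[
E_{Z^*}\big[\Pi_p(\|ZZ^\top-G^*\|<1\mid X)\big]\le\exp(-p^{1-\varepsilon}).
\]
\end{enumerate}
\end{theorem}

The two parts give the following equivalence.

\begin{corollary}
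Fix $s\ge3$, $q\ge8$ and $\varepsilon\in(0,1)$. Let the sample sizes satisfy $n/\log p\to\infty$ and $n\le p^{1-\varepsilon}$. A tractable sequence of priors whose posterior is consistent on $\cF_p(s,q)$ exists if and only if $\NP\subseteq\Ppoly$. The same holds for $\cU_p(s,q)$.
\end{corollary}

\begin{remark}
The condition $s\ge3$ cannot be weakened. A member of $\cF_p(2,q)$ can be read off from its similarity matrix: the off-diagonal entries give the pairs, and the diagonal then gives the singletons. For $s=2$, the prior $\Pi_p^\circ$ constructed in the proof is therefore uniform on $\cF_p(2,q)$, and it is tractable.
\end{remark}

The next two theorems use no complexity assumption.

\begin{theorem}\label{thm:order}
There is an absolute constant $c>0$ with the following property. If $\Pi$ has order $r\ge1$ and $p\ge260r^2$, there is $Z^*\in\cU_p(3,8)$ such that, for all $n$,
\[
E_{Z^*}\big[\Pi(\|ZZ^\top-G^*\|<1\mid X)\big]\le\exp(n-cp/r^2).
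\]
\end{theorem}

\begin{theorem}\label{thm:ibp}
Let $\Pi$ be the IBP or pIBP mixture \eqref{eq:ibp}. There are constants $c,C,p_0$, depending only on $\eta_0$, such that the following hold for $p\ge p_0$.
\begin{enumerate}
\item[(a)] Let $\bar K\ge1$ and $n\ge Cq^2s\bar K\log p$. For every $Z^*\in\cF_p(s,q)$ with at most $\bar K$ features,
\[
E_{Z^*}\big[\Pi(ZZ^\top=G^*\mid X)\big]\ge1-1/p.
\]
\item[(b)] Let $\sqrt p\le\bar K\le p$ and $n\le c\bar K\log p$. There is $Z^*\in\cU_p(3,5)$, with at most $\bar K$ features, for which the event
\[
d(Z,Z^*)\ge c\bar K\quad\text{and}\quad
\|ZZ^\top-G^*\|_F^2\ge c\,\bar K\min\Big\{1,\frac{\log p}{n}\Big\}
\]
has expected posterior probability at least $1-\exp(-c\bar K\log p)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is a direct use of the testing method of \citet{cgz16}, included to show that part (b) is sharp. A member of $\cF_p(s,q)$ has at most $qp$ features. Hence, for fixed $s\ge3$ and $q\ge5$, the sample size needed on this class is of exact order $p\log p$. Part (b) also bears on the Frobenius and Hamming-type losses raised by \citet{li19}. For $\log p\le n\le cp\log p$, their rate $\sqrt{p\log p/n}$ is, up to a constant, a lower bound on the worst-case Frobenius error of the posterior.
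\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A Local Change That Replaces Every Feature}\label{sec:ring}

Place $L\ge13$ objects on the cycle $\mathbb Z/L\mathbb Z$, which we call a \emph{ring}. Define the \emph{up} and \emph{down} triples
\[
U_i=\{i,i+1,i+4\},\qquad D_i=\{i,i+3,i+4\}.
\]
Each of the two families covers every object three times, and every pair at cyclic distance $1$, $3$ or $4$ once. They therefore have the same similarity matrix. Delete $D_0$ from the down family and $U_{13}$ from the up family, with $L$ a large multiple of $13$. By the proof of Lemma~\ref{lem:encode}, both resulting matrices are identifiable. They have no feature in common, yet their similarity matrices are adjacent. One observation carries only a bounded amount of information for choosing between them.

\subsection{A Trade That Changes the Number of Features}\label{sec:trade}

Let $T=\{a_1,a_2,a_3\}$, and let $a_1',a_2',a_3'$ be three further objects. Comparing entries gives
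\begin{equation}\label{eq:trade}
J_T+\sum_{i\ne j}J_{\{a_i,a_j'\}}
=\sum_{i=1}^3\Big(J_{(T\setminus\{a_i\})\cup\{a_i'\}}+J_{\{a_i\}}+J_{\{a_i'\}}\Big).
\end{equation}
Thus seven features can be traded for nine. Attach such a set of six pairs to each of order $p$ well-separated up triples of a ring. The trades are available in the up family and unavailable in the down family. Because of the factor $K!$ in \eqref{eq:ibp}, the IBP mixture prefers one of two adjacent similarity matrices by a factor $\exp(cp\log p)$. This is the source of Theorem~\ref{thm:ibp}(b).

\section{Conclusion and Discussion}\label{sec:disc}

Sparsity and identifiability do not give posterior convergence when $p\gg n$. Consistency requires the prior mass of a similarity matrix to change slowly under local perturbations, while its set of factorizations can change completely. Under the assumption of Theorem~\ref{thm:main}(b), no tractable prior can compensate for this.

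The obstruction comes from placing the prior on $Z$. Consider instead the uniform prior on positive semidefinite matrices $G$ with entries in $\{0,\dots,q\}$ and row sums at most $sq$. It is easy to evaluate up to normalization, and the proof of Theorem~\ref{thm:main}(a) applies to it unchanged. The price is that it charges matrices with no interpretation in terms of features.

Our lower bounds are worst-case statements, with known variances. They do not exclude convergence for typical matrices, or under further structural assumptions. Theorem~\ref{thm:main} also does not cover priors that can be simulated efficiently but whose mass cannot be approximated. We do not know whether such a prior can be consistent on $\cF_p(3,8)$ with $n\le p^{1-\varepsilon}$.

\clearpage
\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{equation}{0}
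\renewcommand{\theequation}{S\arabic{equation}}

\subsection{Proof of Lemma~\ref{lem:two}}

Write $f_G$ for the density of $X$ when the similarity matrix is $G$. Put $\Sigma^*=G^*+I$ and $\Sigma'=G'+I$, and let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Sigma'^{-1}\Sigma^*$. Both covariance matrices dominate $I$, and their difference has spectral norm $3$, so every $\mu_j$ lies in $[1/4,4]$. The difference has $M$ positive and $M$ negative eigenvalues. By the law of inertia, $M$ of the $\mu_j$ exceed one, $M$ are below one, and the rest equal one. A Gaussian integral gives
\[
E_{Z^*}\Big(\frac{f_{G^*}}{f_{G'}}\Big)^{1/4}
=\prod_{j}\mu_j^{-n/8}\Big(1-\frac{\mu_j-1}{4}\Big)^{-n/2}
\le(2\cdot4^{1/8})^{Mn}\le e^{Mn}.
\]
Let $Y=\sum_{Z\in\cB}\Pi(Z)f_{ZZ^\top}/f_{G^*}$, so that $E_{Z^*}Y=\Pi(\cB)$. The marginal density of $X$ is at least $W(G')f_{G'}$. Since a probability is at most its fifth root,
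\[
\Pi(\cB\mid X)\le\Big(\frac{Y}{W(G')}\Big)^{1/5}\Big(\frac{f_{G^*}}{f_{G'}}\Big)^{1/5}.
\]
H\"older's inequality with exponents $5$ and $5/4$ proves the first claim.

If $0<\beta(\Pi)<\infty$, apply it with $M=1$ and $\cB=\{Z^*\}$ to a pair attaining $\beta(\Pi)$. This gives \eqref{eq:rough}, because $Z^*$ is the only factorization of $G^*$. If $\beta(\Pi)=\infty$, take an identifiable $Z^*$ of prior mass zero. If $\beta(\Pi)=0$, the bound is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:encode}}

\noindent\textbf{Step 1 (Construction).}
For a variable $v$ with $d_v$ occurrences, take a ring of length $13d_v$, as in Section~\ref{sec:ring}. Call two of its objects \emph{neighbors} if their cyclic distance is $1$, $3$ or $4$. Number the occurrences of $v$ by $k=0,\dots,d_v-1$. The \emph{port} of occurrence $k$ is $U_{13k}$ if the literal is $v$, and $D_{13k}$ if it is $\neg v$. Different ports of one ring are at distance at least $9$.

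For each clause $\omega$, identify the ports of its literals with one another, by any fixed bijections, and call the resulting triple $T_\omega$. The variables in a clause are distinct, so no two objects of one ring are identified. Objects outside all ports are \emph{ordinary}.

Let $F(\sigma)$ consist, with multiplicity, of all up triples in the rings of true variables and all down triples in the rings of false variables. Properties (i) and (ii) follow from Section~\ref{sec:ring}. A ring triple with no ordinary object is a port, since it has diameter $4$. Thus the columns of $F(\sigma)$ with no ordinary object are exactly the $T_\omega$, with multiplicities $\nu_\omega(\sigma)$.

\medskip
\noindent\textbf{Step 2 (Rigidity).}
We prove a statement that will also be used for Theorem~\ref{thm:ibp}.

\begin{quote}
(R) Let $G$ be indexed by the objects above and possibly others. Suppose that the row of $G$ at each ordinary object is the row of $G_\Phi$, extended by zeros. Suppose also that $G_{ij}=0$ whenever $i,j$ are ring objects with $(G_\Phi)_{ij}=0$. Then for every factorization $Z$ of $G$ there is an assignment $\sigma$ such that the columns containing an ordinary object are the same in $Z$ and in $F(\sigma)$.
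\end{quote}

Fix an ordinary object $u$. Within its ring, the neighbor relation among its six neighbors is exactly the six-cycle
\[
u+1,\quad u+4,\quad u+3,\quad u-1,\quad u-4,\quad u-3.
\]
Indeed, the other differences are $2,5,6,7,8$, and none of these is congruent to $\pm1,\pm3,\pm4$ modulo a number that is at least $13$. Another ring cannot add an edge among these six objects. The ends of such an edge would be shared by two rings and be neighbors in one of them. They would then lie in a single port, and so would already be neighbors in the ring of $u$.

We have $G_{uu}=3$, $G_{uw}=1$ for the six neighbors $w$, and $G_{uw}=0$ otherwise. So exactly three columns of $Z$ contain $u$, and their other members partition the six neighbors. Two objects in one column have a positive entry in $G$, so each part is a clique of the six-cycle and has at most two elements. The three parts therefore form a perfect matching. The six-cycle has two perfect matchings. One gives the three up triples through $u$, and the other gives the three down triples. Call $u$ up or down accordingly.

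Neighboring ordinary objects share a column, so they have the same orientation. The ordinary objects of a ring are also connected. Each run $13k+5,\dots,13k+12$ is a path, the object $13k+2$ neighbors both $13k-1$ and $13k+5$, and the remaining ordinary object, $13k+1$ or $13k+3$, neighbors $13k+2$. Each ring thus has one orientation. These orientations define $\sigma$ and prove (R).

\medskip
\noindent\textbf{Step 3 (The ports).}
The matrix $G_\Phi-\sum_{\omega\in\cA}J_{T_\omega}$ satisfies the hypotheses of (R). Take a factorization $Z$, with its assignment $\sigma$, and remove the columns containing an ordinary object. The remaining columns factorize
\begin{equation}\label{eq:rest}
\sum_{\omega\in\Phi}\big(\nu_\omega(\sigma)-\mathbf 1\{\omega\in\cA\}\big)J_{T_\omega}.
\end{equation}
The diagonal is nonnegative, so $\sigma$ satisfies $\cA$. Entries between different ports vanish, so each remaining column lies in one port. Within a port, the diagonal and off-diagonal entries are equal, so a column containing one object of the port contains all three. Hence $Z=F_\cA(\sigma)$. Conversely, each satisfying assignment gives a factorization, and different assignments give different columns through some ordinary object. \qed

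\subsection{Proof of Theorem~\ref{thm:main}}

An \emph{instance of size $N$} is a Boolean circuit with $N$ inputs and at most $2N$ binary gates. Let $\mathcal Y_N$ be the set of instances with exactly one satisfying input, and $\mathcal N_N$ the set with none. Any circuit can be padded to an instance, without changing its number of solutions, by adding inputs that are forced to be zero. We need one result from the literature and one reduction.

\begin{lemma}[\citealp{vv86,adleman78}]\label{lem:vv}
If circuits of size $N^{O(1)}$ distinguish $\mathcal Y_N$ from $\mathcal N_N$ for all large $N$, then $\NP\subseteq\Ppoly$.
\end{lemma}

This is the Valiant--Vazirani randomized reduction from satisfiability to unique satisfiability, followed by repetition and fixing of the random bits.

\begin{lemma}\label{lem:reduce}
There is an absolute constant $C_0$ with the following property. Let $t\ge4$ and $p\ge C_0tN$, and let $\Pi$ be a prior on $\cZ_p$. Suppose that a circuit of size $\Lambda$ computes $\ell$ as in Definition~\ref{def:tract}, with error at most $\xi$ in place of $p^{1-\delta}$. If
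\[
\beta(\Pi)+2\xi\le t/4,
\]
then a circuit of size $(\Lambda p)^{O(1)}$ distinguishes $\mathcal Y_N$ from $\mathcal N_N$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Two adjacent matrices).}
Let $\varphi=(\varphi_{i,0},\varphi_{i,1})_{i\le t}$ be $t$ pairs of instances of size $N$. A \emph{solution} of $\varphi$ is a pair $(b,w)$, with $b\in\{0,1\}^t$ and $w\in(\{0,1\}^N)^t$, such that $\varphi_{i,b_i}(w_i)=1$ for all $i$. With one more bit $y$, a circuit with $O(tN)$ binary gates checks the condition
\[
\big[\,y=0,\ b=0,\ w=0\,\big]\quad\text{or}\quad\big[\,y=1\text{ and }(b,w)\text{ is a solution}\,\big].
\]
Introduce a variable for each gate. Express the correctness of each gate by at most four clauses, each with at most three literals in distinct variables, and add a unit clause requiring output one. Each accepted input extends to exactly one satisfying assignment. Keep all these clauses active, and add the two clauses $(\neg y)$ and $(y)$, of which exactly one will be active.

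Lemma~\ref{lem:encode} gives adjacent similarity matrices $G^0$ and $G^1$, corresponding to $y=0$ and $y=1$, on at most $C_0tN$ objects. The matrix $G^0$ has a single factorization $Z^0_\varphi$. The factorizations $Z^1_\varphi(b,w)$ of $G^1$ correspond bijectively to the solutions of $\varphi$. Every clause with three literals is active, so all these matrices lie in $\cF_p(3,8)$. They are computable in polynomial time from $\varphi$ and $(b,w)$.

\medskip
\noindent\textbf{Step 2 (The prior accepts few solutions).}
Write $\beta=\beta(\Pi)$. Since $\beta$ is finite, $\Pi(Z^0_\varphi)>0$. Call a solution \emph{accepted} if
\[
\ell\big(Z^1_\varphi(b,w)\big)-\ell\big(Z^0_\varphi\big)\ge-t/4.
\]
If $(b,w)$ is the only solution, then $Z^1_\varphi(b,w)$ is identifiable. Hence $\Pi(Z^0_\varphi)\le e^\beta\,\Pi(Z^1_\varphi(b,w))$, and the solution is accepted.

For any $\varphi$, an accepted solution has prior mass at least $e^{-t/4-2\xi}\Pi(Z^0_\varphi)$. The masses of all solutions add up to $W(G^1)\le e^\beta\Pi(Z^0_\varphi)$. The number of accepted solutions is therefore at most
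\begin{equation}\label{eq:few}
e^{\beta+2\xi+t/4}\le e^{t/2}\le2^{t-1}.
\end{equation}

\medskip
\noindent\textbf{Step 3 (Distinguishing two distributions).}
We use a hybrid argument \citep{gm84}. Let $P_{\mathcal Y}$ and $P_{\mathcal N}$ be arbitrary distributions on $\mathcal Y_N$ and $\mathcal N_N$. For $j=0,\dots,t$, draw the following independently:
\begin{itemize}
\item a uniform vector $b\in\{0,1\}^t$;
\item instances $\psi_1,\dots,\psi_t$ from $P_{\mathcal Y}$;
\item instances $\chi_1,\dots,\chi_j$ from $P_{\mathcal N}$, and $\chi_{j+1},\dots,\chi_t$ from $P_{\mathcal Y}$.
\end{itemize}
Set $\varphi_{i,b_i}=\psi_i$ and $\varphi_{i,1-b_i}=\chi_i$, and let $w_i$ be the satisfying input of $\psi_i$. Then $(b,w)$ is a solution, whatever the $\chi_i$ are. Let $\alpha_j$ be the probability that it is accepted.

For $j=t$ it is the only solution, so $\alpha_t=1$. For $j=0$, all $2t$ instances are independent draws from $P_{\mathcal Y}$, and $\varphi$ is independent of $b$. Given $\varphi$, the pair $(b,w)$ is then uniform on its $2^t$ solutions, so $\alpha_0\le1/2$ by \eqref{eq:few}.

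Consequently $\alpha_j-\alpha_{j-1}\ge1/(2t)$ for some $j$. These two experiments differ only in the law of $\chi_j$. By averaging, we can fix all the other draws while keeping this difference. Write the fixed values, including $w$, into a circuit $Q$ that takes $\chi_j$ as input and returns one when $(b,w)$ is accepted. Its size is $(\Lambda p)^{O(1)}$, with a bound that does not depend on the two distributions, and
\begin{equation}\label{eq:adv}
P_{\mathcal N}(Q=1)-P_{\mathcal Y}(Q=1)\ge\frac1{2t}.
\end{equation}

\medskip
\noindent\textbf{Step 4 (All instances).}
We finish by minimax and sampling, as in \citet{ly94}. Consider the finite game in which one player picks a circuit $Q$ within this size bound, the other picks $(\chi,\chi')\in\mathcal N_N\times\mathcal Y_N$, and the payoff is $Q(\chi)-Q(\chi')$. The expected payoff depends on the second player's mixed strategy only through its two marginals. By \eqref{eq:adv} and the minimax theorem, there is a random circuit $Q$ with
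\[
EQ(\chi)-EQ(\chi')\ge\frac1{2t}\qquad\text{for all }\chi\in\mathcal N_N,\ \chi'\in\mathcal Y_N.
\]
There are at most $2^{CN^2}$ instances. By Hoeffding's inequality and a union bound, some average of $O(t^2N^2)$ draws of $Q$ is within $1/(8t)$ of its mean at every instance. Comparing this average with a fixed threshold separates $\mathcal N_N$ from $\mathcal Y_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For each similarity matrix arising from $\cF_p(s,q)$, select its lexicographically first factorization in $\cF_p(s,q)$. Let $\Pi_p^\circ$ be uniform on the selected matrices. Then $W$ is uniform on its support, and
\[
E_{Z^*}\big[\Pi^\circ_p(ZZ^\top\ne G^*\mid X)\big]\le\sum_{G\ne G^*}E_{Z^*}(f_G/f_{G^*})^{1/2},
\]
where the sum is over that support. Put $\bar\Sigma=I+(G+G^*)/2$ and $B=\frac12\bar\Sigma^{-1/2}(G-G^*)\bar\Sigma^{-1/2}$. The row sums of $G$ and $G^*$ are at most $sq$, so $\|\bar\Sigma\|\le1+sq$. The Gaussian affinity is
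\[
E_{Z^*}(f_G/f_{G^*})^{1/2}=\det(I-B^2)^{n/4}\le e^{-n\|B\|_F^2/4}
\le\exp\Big\{-\frac{n\|G-G^*\|_F^2}{16(1+sq)^2}\Big\}.
\]
At most $(qp^2)^k$ of the matrices $G$ differ from $G^*$ in exactly $k$ entries. Under the condition on $n$, the sum is therefore at most $\sum_{k\ge1}p^{-k}=1/(p-1)$.

A member of $\cF_p(s,q)$ has at most $qp$ columns. Hence deciding whether it is preceded by another member with the same similarity matrix is a problem in $\NP$. If $\NP\subseteq\Ppoly$, circuits of polynomial size recognize the support of $\Pi_p^\circ$. Take $\ell=0$ on the support and $\ell=-\infty$ elsewhere.

(b) Decreasing $\varepsilon$ strengthens the claim, so assume $\varepsilon\le\delta$. Suppose that $\beta(\Pi_p)<10p^{1-\varepsilon}$ for all large $p$. For large $N$, put $p=\lceil N^{2/\varepsilon}\rceil$ and $t=\lfloor p/(C_0N)\rfloor$. Then
\[
\beta(\Pi_p)+2p^{1-\delta}\le12p^{1-\varepsilon}\le12p/N^2\le t/4.
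\]
Lemmas~\ref{lem:reduce} and~\ref{lem:vv} give $\NP\subseteq\Ppoly$, a contradiction. So $\beta(\Pi_p)\ge10p^{1-\varepsilon}$ for infinitely many $p$, and \eqref{eq:rough} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

Put $m=4r^2$ and $t=\lfloor p/(260r^2)\rfloor\ge1$. By \eqref{eq:rough}, it suffices to prove that $\beta=\beta(\Pi)\ge(t\log2)/3$. We may assume that $\beta$ is finite, so every member of $\cU_p(3,8)$ has positive mass.

Use variables $y,v_1,\dots,v_t$ and the clauses
\[
(y),\qquad(\neg y),\qquad(y\vee\neg v_i),\qquad
\omega_{ij0}=(\neg y\vee\neg v_i),\qquad\omega_{ij1}=(\neg y\vee v_i),
\]
for $i\le t$ and $j\le m$. There are $2+2t+4mt\le20r^2t$ literals, so Lemma~\ref{lem:encode} uses at most $p$ objects. All row sums are at most $6$.

For $b\in\{0,1\}^t$ and $u\in\{0,1\}^m$, activate every clause $(y\vee\neg v_i)$, and activate $\omega_{ijb_i}$ whenever $u_j=1$. Then activate one of the two unit clauses.
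\begin{itemize}
\item With $(\neg y)$ active, the only satisfying assignment is zero. Call its feature matrix $Z^0(b,u)$.
\item With $(y)$ active, the assignment $y=1$, $v=b$ is satisfying, and it is the only one if $u\ne0$. Call its feature matrix $Z^1(b,u)$.
\end{itemize}
The two similarity matrices are adjacent. Their diagonals differ only by exchanging the values $2$ and $3$ on two triples, and all columns of both feature matrices have size three. Hence $V(Z^1(b,u))=V(Z^0(b,u))>0$.

Fix $b$. In either matrix, each multiplicity $z(S)$ depends on at most one coordinate of $u$. Each factor $g_{\mathcal S}$ therefore depends on at most $r$ coordinates. It is positive for every $u\ne0$, and so also for $u=0$, because $r<m$. It follows that
\[
\theta(u)=\log\Pi(Z^1(b,u))-\log\Pi(Z^0(b,u))
\]
is a real polynomial of degree at most $r$ on $\{0,1\}^m$. For $u\ne0$, both matrices are identifiable, so $|\theta(u)|\le\beta$.

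We bound $\theta(0)$ by the argument that \citet{ns94} used for the OR function. The average of $\theta$ over the vectors with $k$ ones is a polynomial $\bar\theta(k)$ of degree at most $r$. Let $A=\max_{[0,m]}|\bar\theta|$. Markov's inequality for polynomials gives $|\bar\theta'|\le2r^2A/m=A/2$ on $[0,m]$. Every point of this interval is within distance one of $\{1,\dots,m\}$, so $A\le\beta+A/2$. Thus $\theta(0)=\bar\theta(0)\ge-2\beta$.

The matrix $Z^0=Z^0(b,0)$ does not depend on $b$. The $2^t$ matrices $Z^1(b,0)$ are distinct factorizations of a single matrix $G^1$, adjacent to $Z^0Z^{0\top}$. Therefore
\[
e^{\beta}\,\Pi(Z^0)\ge W(G^1)\ge2^te^{-2\beta}\,\Pi(Z^0),
\]
which gives $3\beta\ge t\log2$. \qed

\subsection{Proof of Theorem~\ref{thm:ibp}}

Constants in this subsection depend only on $\eta_0$, and $p$ is large. List the leaves of the tree in depth-first order, and let $O$ be the set of leaves in odd positions. Then $|O|\ge p/2$. We begin with two preparatory lemmas.

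\begin{lemma}\label{lem:lambda}
For every nonempty $S\subseteq[p]$, we have $\lambda(S)\ge(4e)^{-1}\{\eta_0/(4p)\}^{|S|}$. If $S\subseteq O$ and $|S|\le3$, then also $\lambda(S)\le Cp^{-|S|}$.
\end{lemma}

\begin{proof}
The tree has total length at most $p$. The outcome is $S$ if the leaf edges of $S$ are marked and no other edge is, so $P_\gamma(S)\ge(1-e^{-\gamma\eta_0})^{|S|}e^{-\gamma p}$. On $[1/(2p),1/p]$ we have $1-e^{-\gamma\eta_0}\ge\eta_0/(4p)$ and $e^\gamma-1\le2/p$. Integrating over this interval gives the lower bound.

An edge with two or more leaves below it lies above a leaf outside $O$. Hence an outcome $S\subseteq O$ requires, for each $j\in S$, a mark on an edge that has only the leaf $j$ below it. These edges have total length at most one for each $j$. The leaf edges outside $S$ must also be unmarked. So $P_\gamma(S)\le\gamma^{|S|}e^{-\gamma\eta_0(p-3)}$, and the upper bound follows from $e^\gamma-1\ge\gamma$.
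\end{proof}

\begin{lemma}[Theorem 1 in \citealp{cgz16}]\label{lem:cgz}
For every $\cB\subseteq\cZ_p$ and every test $\phi$,
\[
E_{Z^*}[\Pi(\cB\mid X)]\le E_{Z^*}\phi+\frac1{W(G^*)}\sup_{Z\in\cB}E_Z(1-\phi).
\]
\end{lemma}

\begin{proof}[Proof of part (a)]
By \eqref{eq:ibp} and Lemma~\ref{lem:lambda}, $W(G^*)\ge\exp(-Cs\bar K\log p)$. Let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$ and $\Sigma^*=G^*+I$, and let $\phi$ be the indicator of $\max_{i,j}|\hat\Sigma_{ij}-\Sigma^*_{ij}|>1/2$. For a Gaussian covariance $\Sigma$ with diagonal at most $q+1$, Bernstein's inequality gives
\[
P_\Sigma\big(|\hat\Sigma_{ij}-\Sigma_{ij}|\ge1/2\big)\le2e^{-cn/q^2}.
\]
Hence $E_{Z^*}\phi\le2p^2e^{-cn/q^2}$.

Now let $\Sigma=ZZ^\top+I\ne\Sigma^*$. If its diagonal is at most $q+1$, apply the same inequality to an entry where the two matrices differ, which gives $E_Z(1-\phi)\le2e^{-cn/q^2}$. Otherwise some $\Sigma_{jj}\ge q+2$, and
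\[
E_Z(1-\phi)\le P\Big(\frac{\chi^2_n}{n}\le\frac{q+3/2}{q+2}\Big)\le e^{-cn/q^2}.
\]
Lemma~\ref{lem:cgz}, with $\cB=\{ZZ^\top\ne G^*\}$, proves the claim.
\end{proof}

\begin{proof}[Proof of part (b)]
\textbf{Step 1 (One block).}
Let $t\ge1$. Apply Lemma~\ref{lem:encode} to one variable $y$, with clauses $\omega_-=(\neg y)$ and $\omega_+=(y)$, and $t$ further copies of $(y)$. To the port of each further copy, attach three new objects and the six pairs in \eqref{eq:trade}. This \emph{block} has $16t+26\le42t$ objects.

Let $Z^0$ consist of $F_{\{\omega_-\}}(0)$ and the $6t$ pairs. It has $19t+25\le44t$ distinct columns, and its row sums are at most $5$. Obtain $Z^1$ from $F_{\{\omega_+\}}(1)$ and the $6t$ pairs by making all $t$ trades \eqref{eq:trade}. Its columns are distinct, and there are $2t$ more of them than in $Z^0$. The two similarity matrices are adjacent.

We check that $Z^0$ is identifiable. Statement (R) applies to its similarity matrix, and assigns a value of $y$ to any factorization. The columns with no ordinary object then factorize the sum of \eqref{eq:rest}, for $\cA=\{\omega_-\}$, and the similarity matrix of the pairs. If $y=1$, this sum has a negative diagonal on $T_{\omega_-}$, which is impossible. If $y=0$, then \eqref{eq:rest} vanishes. The pairs form disjoint six-cycles, which contain no triangle, so every pair must itself be a column. These columns exhaust the diagonal, and the factorization is $Z^0$.

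\medskip
\noindent\textbf{Step 2 (The truth and its competitor).}
Take $c\le1/8000$ and put
\[
a=\lfloor\bar K/84\rfloor,\qquad
M=\min\Big\{a,\Big\lfloor\frac{\bar K\log p}{8000\,n}\Big\rfloor\Big\}\ge1,\qquad
t=\lfloor a/M\rfloor .
\]
Then $\bar K/200\le Mt\le\bar K/84$, so $M$ disjoint blocks fit inside $O$. Let $Z^*$ equal $Z^0$ in each block, and let $Z'$ equal $Z^1$ in each block. Then $Z^*\in\cU_p(3,5)$, and its number of features satisfies $Mt\le K^*\le44Mt\le\bar K$. The matrix $G'=Z'Z'^\top$ has the form required in Lemma~\ref{lem:two}.

The matrices $Z^*$ and $Z'$ have the same number of ones, because $\operatorname{tr}G'=\operatorname{tr}G^*$. By Lemma~\ref{lem:lambda}, the products of $\lambda$ over their columns agree up to a factor $e^{CMt}$. Since $Mt\ge\sqrt p/200$, formula \eqref{eq:ibp} gives
\begin{equation}\label{eq:gain}
\log\frac{W(G')}{\Pi(Z^*)}\ge2Mt\log\frac{K^*}{h}-CMt\ge\frac12Mt\log p\ge\frac{\bar K\log p}{400}.
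\end{equation}

\medskip
\noindent\textbf{Step 3 (Matrices near the truth).}
Let $R=\lfloor\bar K/4800\rfloor$ and $\cB=\{Z:d(Z,Z^*)\le R\}$. Each $Z\in\cB$ arises from $Z^*$ by deleting at most $R$ columns and adding at most $R$ columns. Since $Z^*$ has distinct columns and $K^*+R\le p$,
\[
\frac{\Pi(Z)}{\Pi(Z^*)}\le(ph)^R\prod_{S\text{ deleted}}\lambda(S)^{-1}\prod_{S\text{ added}}\lambda(S).
\]
There are at most $p^R$ choices of deleted columns, and each deleted column has $\lambda(S)^{-1}\le Cp^3$. The last product, summed over all choices of added columns, is at most $(1+\sum_S\lambda(S))^R=h^R$. Thus
\[
\Pi(\cB)\le(Cp^5h^2)^R\,\Pi(Z^*)\le p^{6R}\,\Pi(Z^*)\le e^{\bar K\log p/800}\,\Pi(Z^*).
\]
Lemma~\ref{lem:two} and \eqref{eq:gain} now give
\begin{equation}\label{eq:ball}
E_{Z^*}[\Pi(\cB\mid X)]\le\exp\Big(Mn-\frac{\bar K\log p}{4000}\Big)\le\exp\Big(-\frac{\bar K\log p}{8000}\Big).
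\end{equation}

\medskip
\noindent\textbf{Step 4 (Frobenius error).}
Take any $Z\in\cZ_p$ and let $\rho=\|ZZ^\top-G^*\|_F^2$. Call a block \emph{intact} if its rows of $ZZ^\top-G^*$ vanish. The entries are integers, so at most $\rho$ blocks are not intact. A column of $Z$ that meets an intact block lies inside it. By Step 1, the columns of $Z$ in that block are exactly those of $Z^*$.

Outside the intact blocks, $Z^*$ has at most $44t\rho$ columns. The number of columns of $Z$ there is at most the sum of the corresponding diagonal entries of $ZZ^\top$, which is at most $3\cdot44t\rho+\rho$. Hence $d(Z,Z^*)\le177t\rho$. For $Z\notin\cB$ we obtain $d(Z,Z^*)>\bar K/4800$ and
\[
\rho\ge c\bar K/t\ge cM\ge c\,\bar K\min\{1,(\log p)/n\}.
\]
Together with \eqref{eq:ball}, this proves part (b).
\end{proof}

\end{document}
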